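# RECOVERING RAPID RADIATIONS THROUGH REWEIGHTED SPECTRAL DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long Jukes-Cantor sequences must be for an efficient algorithm to recover the deep branches of a rapid radiation. The tree obeys a molecular clock and has height $t$. Its lineages multiply in a balanced way at rate $\lambda>4$ until time $h$, and $n\approx e^{\lambda h}$ randomly placed taxa descend from them along long terminal edges. The parameters are known, $t\to\infty$, and $h/t$ tends to a constant in $(2/\lambda,1)$. Let
$$L=\min\Big\{4(t-h),\ \frac{\lambda(2t-h)}{\lambda-1}\Big\}.$$
We give an algorithm that recovers the divergence times of almost all pairs of taxa from $e^{L+\epsilon t}$ sites. It runs in polynomial time on uniformly balanced radiations, such as complete binary trees, and in quasi-polynomial time on Yule radiations. The exponent is matched by a low-degree lower bound: with $e^{L-\epsilon t}$ sites, polynomials of degree $n^{c}$ in the data, for some $c>0$, have vanishing correlation with the topology of four given taxa. Exhaustive search succeeds with a strictly smaller exponent.

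## 1. Introduction.

Two resources limit the reconstruction of an evolutionary tree: the length of the sequences and the time spent on them. Erdős *et al.* [8] and Csűrös and Kao [6] showed that both can be polynomial in the number of taxa. The Harmonic Greedy Triplets (HGT) algorithm of [6] rests on the fact that a closeness $\sigma$ between two taxa takes about $\sigma^{-2}$ sites to estimate. It therefore builds the tree from the closest triplets available.

Later work shortened the sequences by estimating ancestors, explicitly or through averages, and treating them as new taxa [7, 12, 15]. On trees with short, discretized edges, these methods and maximum likelihood both need only logarithmically many sites [16]. The efficient methods still begin by finding pairs of taxa whose relationship is visible. An ancient rapid radiation [20] may have no such pair, because a burst of speciation is followed by long terminal edges. With four taxa, long terminal edges force very long sequences [10]. We ask what many taxa make possible, and how much of it can be done efficiently.

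This paper introduces an algorithm called *Reweighted Spectral Descent* (RSD), which works from the root toward the leaves. It maintains a signed average of all the taxa that behaves like an ancestor, and it moves this average down the tree in short steps. No taxon is assigned to a clade until the descent is over.

Our results concern the clock model of §2.1. A balanced radiation with rate $\lambda>4$ ends at time $h$, the taxa are observed at time $t$, and $2t/\lambda<h<t$. Recovery means finding the divergence times of almost all pairs of taxa. The table lists the logarithm of the sequence length, up to $\epsilon t$.

| Method | Exponent | $\lambda=10,\ h=t/2$ |
|---|---|---|
| Pairwise distances across the root, as in HGT | $4t$ | $4t$ |
| Merging upward from the closest pairs | $L_2=4(t-h)$ | $2t$ |
| RSD (Theorem 3.8) | $L=\min\{L_1,L_2\}$, where $L_1=\frac{\lambda(2t-h)}{\lambda-1}$ | $5t/3$ |
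| Low-degree lower bound (Theorem 4.2) | $L$ | $5t/3$ |
| Exhaustive search (Theorem 4.3) | $L_0=\frac{2\lambda(t-h)}{\lambda-2}<L$ | $5t/4$ |

RSD takes polynomial time on uniformly balanced radiations and quasi-polynomial time on the others, including Yule trees. When $L_1<L_2$, it works below the length at which pairwise comparison begins to help. Indeed, for a uniformly random root sequence, a pair of taxa has $\chi^2$-divergence $O(e^{-4(t-h)})$ per site from an independent pair. The lower bound is unconditional for low-degree polynomials. For general efficient algorithms it is evidence of hardness, not a proof.

The closest earlier work concerns clustering. Even, Giraud, and Verzelen [9] and Carpentier and Verzelen [4] prove low-degree lower bounds for Gaussian mixtures without a hierarchy. Our lower bound uses the cumulant method of Schramm and Wein [17] and the conditioning idea of [9]. The added difficulty is that a tree has clusters at every scale. RSD turns the same hierarchy to its advantage, since each level supplies the starting point for the next. Reweighting a covariance matrix [3] and searching its leading eigenspace [2] are known devices. Spectral division of a tree was analyzed in [1], and our merging step follows the averaging idea of Roch [15]. Earlier hardness results for evolutionary trees concern worst-case data [5, 14], singular transition matrices [13], or estimation of the root state [11].

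Section 2 defines the model and develops the tools. Section 3 describes and analyzes RSD. Section 4 proves the lower bound and analyzes exhaustive search. Section 5 lists open questions.

## 2. Model and techniques.

### 2.1. Model of sequence evolution.

Fix an alphabet of $m\ge2$ letters and constants $\lambda>4$, $\nu\in(2/\lambda,1)$, and $\epsilon>0$. The integer $t$ tends to infinity, $h=\lfloor\nu t\rfloor$, and $n=\lceil e^{\lambda h}\rceil$. The symbols $c,C$ denote positive constants that depend only on the fixed parameters. We write $X\lesssim Y$ for $X\le e^{o(t)}Y$, uniformly in all other variables.

A *radiation* $R$ is a rooted tree with edge lengths whose leaves, called *species*, are all at distance $h$ from the root. A *lineage at time $s$* is a point at distance $s$ from the root. Its *mass* is the fraction of species below it. We call $R$ *balanced* if, for every integer $0\le s\le h$,

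- there are at most $t^3e^{\lambda s}$ lineages at time $s$;
- each has mass at most $t^3e^{-\lambda s}$ and, if $s<h$, at most $t^3$ descendants at time $s+1$.

We call $R$ *uniformly balanced* if all these masses lie between $e^{-\lambda s}/A_0$ and $A_0e^{-\lambda s}$ for a constant $A_0$. This implies balance for large $t$. An example is the complete binary tree with edge length $(\ln2)/\lambda$, cut at time $h$.

Each taxon $x\in\{1,\dots,n\}$ independently chooses a uniformly random species $u_x$ and is joined to it by its own edge of length $t-h$. The resulting tree is $T$. Its root carries an arbitrary sequence of length $\ell$, and the sites evolve independently under the Jukes-Cantor model. Along a segment of length $\Delta$, a letter is kept with probability $e^{-\Delta}$ and is otherwise replaced by a uniformly random letter. Thus time is measured in the distance units of [6].

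Let $\tau_{xy}$ be the time of the last common ancestor of $x$ and $y$. Then $\tau_{xx}=t$, and $\tau_{xy}\le h$ for $x\ne y$. The *clade* of $x$ at time $s$ is $C_s(x)=\{y:\tau_{xy}\ge s\}$. Put
$$\rho(s)=e^{-(t-s)},\qquad \sigma(s)=\rho(s)^2,\qquad k_s=e^{\lambda(h-s)},\qquad \beta_s=k_s\sigma(s).$$
The *closeness* of $x$ and $y$ is $\sigma_{xy}=\sigma(\tau_{xy})$.

An algorithm receives the $n$ sequences and the parameters, but not $R$. It *recovers* $T$ if it outputs a tree on the taxa whose divergence times, with probability $1-o(1)$, are within $e^{-ct}$ of $\tau_{xy}$ for all but $o(n^2)$ pairs.

**Lemma 2.1.** *(i) A Yule tree with speciation rate $\lambda$, grown for time $h$, is balanced with probability $1-o(1)$.*

*(ii) Let $R$ be balanced and $A=t^{30}$, or let $R$ be uniformly balanced and $A=4A_0$. With probability $1-o(1)$, the following hold at all integer times $s\le h$.*

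*(a) Every clade at time $s$ has at most $t^5k_s$ taxa, and at most $Ak_s$ taxa if $s\le3h/4$.*

*(b) There are at most $t^3e^{\lambda s}$ clades at time $s$, and each contains at most $t^5$ clades at time $s+1$.*

*(c) All but $t^{-26}n$ taxa $z$ are* typical*, meaning that $|C_s(z)|\ge k_s/A$ for every integer $s\le h/2$.*

*Proof.* The number $N_u$ of descendants of a Yule lineage after time $u$ is geometric with mean $e^{\lambda u}$. Hence $\Pr\{N_u>t^2e^{\lambda u}\}\le e^{1-t^2}$ and $\Pr\{N_h<e^{\lambda h}/t\}\le1/t$. The expected number of lineages at integer times is $e^{O(t)}$, so a union bound gives Part (i).

Clade sizes are binomial. Chernoff bounds give (a), and hence (b). In the uniformly balanced case they also show that every taxon is typical. In the other case, (b) bounds the number of atypical taxa by $\sum_{s\le h/2}t^3e^{\lambda s}k_s/A\le t^{-26}n$. □

Except in §4.1, we fix a tree $T$ satisfying (a)–(c).

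### 2.2. Probabilistic and algebraic techniques.

Let $\Sigma=(\sigma_{xy})$ and $\Sigma_0=\Sigma-I$. Products, powers, and inequalities of vectors are entrywise, and $\circ$ is the entrywise product of matrices. The Euclidean length of $b$ is $|b|$. For a positive semidefinite matrix $G$, put $\|b\|_G^2=b^{\mathsf T}Gb$, and abbreviate $\|b\|=\|b\|_\Sigma$. If $G$ has nonnegative entries and $-b'\le b\le b'$, then $\|b\|_G\le\|b'\|_G$.

Encode the letters as the unit vectors of a regular simplex in $\mathbb R^{m-1}$. The letters at two points at distance $\Delta$ then have expected inner product $e^{-\Delta}$. Divide the sites into $t^2$ *blocks* of $\ell'=\lfloor\ell/t^2\rfloor$ sites. A block is identified with the matrix $H$ whose row $x$ concatenates the encoded letters of $x$, divided by $\sqrt{\ell'}$. Thus $\mathbb E\,HH^{\mathsf T}=\Sigma$.

The hidden sequence at any point of $T$ similarly gives a unit vector on each block. Let $v$ be a fixed linear combination of such vectors, with absolute coefficients summing to at most $\kappa$. We say that $v$ *represents* the vector $\chi=\mathbb E[Hv]$ *at cost* $\kappa$. Note that $|v|\le\kappa$.

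Let $r=\lceil e^{\sqrt t}\rceil$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(t^{O(1)}-r)$. This permits union bounds over $\exp(t^{O(1)})$ events. By Markov's inequality, a random variable is w.o.p. at most $e$ times its $L^r$ norm.

**Lemma 2.2.** *Assume $e^{ct}\le\ell\le e^{Ct}$. Let $H$ be a block and $a,b$ fixed vectors.*

*(i) For $1\le u\le\ell'$, with probability at least $1-2e^{-u}$,*
$$|a^{\mathsf T}(HH^{\mathsf T}-\Sigma)b|\lesssim\|a\|\,\|b\|\sqrt{u/\ell}.$$
*The $L^r$ norm of the left side is $\lesssim\|a\|\,\|b\|/\sqrt\ell$. In particular, w.o.p. $|H^{\mathsf T}b|^2$ is within a factor $2$ of $\|b\|^2$.*

*(ii) If $v$ represents $\chi$ at cost $\kappa$, then $|\langle b,\chi\rangle|\le\kappa\|b\|$, and $\langle b,Hv-\chi\rangle$ has $L^r$ norm $\lesssim\kappa\|b\|/\sqrt\ell$.*

*(iii) W.o.p., $\|H\|_{\rm op}^2\lesssim\|\Sigma\|_{\rm op}+n/\ell$.*

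*(iv) Write $H=S+N$, where $S$ is the conditional mean of $H$ given the letters at time $h+1$. Parts (i) and (iii) hold for $S$ with $\Sigma'=\Sigma_0+\sigma(h+1)I$ in place of $\Sigma$. For a fixed matrix $G$ of the same shape as $H$, w.o.p. $\|N^{\mathsf T}G\|_{\rm op}\le C\|G\|_{\rm op}$.*

*Proof.* Let $Q(s)$ be the sum of $(\sum_{x\in E}b_x)^2$ over the clades $E$ at time $s$. Then
$$\|b\|^2=\sigma(0)Q(0)+2\int_0^t\sigma(s)Q(s)\,ds.$$
By Lemma 2.1(b) and Cauchy-Schwarz, $Q(s)\le t^5Q(s')$ for integer $s$ and $s'\in[s,s+1]$. Also, $Q$ is constant on $(h,t]$. Hence $\sum_{s=0}^t\sigma(s)Q(s)\le Ct^5\|b\|^2$.

Consider the sum of the encoded letters at one site, weighted by $b$. Its mean has length $\sqrt{\sigma(0)Q(0)}\le\|b\|$. Reveal the letters one time unit at a time, and within each unit one parent lineage at a time. This gives a martingale. A lineage at time $s$ contributes an increment of length at most $2\rho(s+1)\sum_E|\sum_{x\in E}b_x|$, where $E$ ranges over its clades at time $s+1$. The squares of these bounds sum to at most $Ct^{10}\|b\|^2$. By Azuma's inequality, the weighted sum has sub-Gaussian norm $\lesssim\|b\|$.

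Inner products of sub-Gaussian vectors are subexponential, so Bernstein's inequality [19] gives Part (i) and the second claim of Part (ii). The first claim of Part (ii) is Cauchy-Schwarz.

The matrix $HH^{\mathsf T}$ is a sum of independent positive semidefinite matrices of norm at most $n/\ell'$. By the matrix Chernoff inequality [18], its norm is at most $C(\|\Sigma\|_{\rm op}+(r+\ln n)n/\ell')$ with probability $1-e^{-r}$. This is Part (iii).

The matrix $S$ is $\rho(h+1)$ times the block of the tree cut at time $h+1$, so the same proofs apply to it. Given the letters at that time, the entries of $N$ for distinct taxon-site pairs are independent, centered, and of length at most $2/\sqrt{\ell'}$. Apply Hoeffding's inequality to $v^{\mathsf T}N^{\mathsf T}Gv'$ and take a union bound over two $1/4$-nets of the unit sphere, each of size $e^{O(\ell')}$. □

The next lemma controls products of independent errors.

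**Lemma 2.3.** *Let $g_1,\dots,g_p$ be independent random vectors such that $\langle b,g_i\rangle$ has $L^r$ norm at most $\delta\|b\|$ for every $b$. For positive semidefinite $G$, the $L^r$ norm of $\|g_1\cdots g_p\|_G$ is at most*
$$\delta^p\Big(\sum_{x,y}G_{xy}\sigma_{xy}^p\Big)^{1/2}.$$

*Proof.* For $p=1$, write $G=\sum_ib_ib_i^{\mathsf T}$ and apply the triangle inequality in $L^{r/2}$ to $\sum_i\langle b_i,g_1\rangle^2$. For larger $p$, condition on $g_1,\dots,g_{p-1}$. The case $p=1$ gives the conditional bound $\delta\|g_1\cdots g_{p-1}\|_{G\circ\Sigma}$. Since $G\circ\Sigma$ is positive semidefinite, induction applies. □

### 2.3. Graph-theoretic techniques.

Let $p_E$ denote the uniform probability vector on a set $E$ of taxa. The *average closeness* of $E$ and $E'$ is $p_E^{\mathsf T}\Sigma p_{E'}$. We estimate it by $p_E^{\mathsf T}HH^{\mathsf T}p_{E'}$. If $E$ and $E'$ lie in different clades at some time, their average closeness equals $\sigma_{xy}$ for every $x\in E$ and $y\in E'$.

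**Lemma 2.4.** *Let $x$ be a taxon and $0\le j\le h$ an integer.*

*(i) For $p\in\{1,2\}$, the sum of $\sigma_{xy}^p$ over $y\in C_j(x)\setminus\{x\}$ is $\lesssim k_j\sigma(j)^p$. If $j\le h/2$, it is at most $CAk_j\sigma(j)^p$.*

*(ii) For a constant $p\ge\lambda/2$, we have $\sum_{y\ne x}\sigma_{xy}^p\lesssim\sigma(h)^p$.*

*(iii) For every set $E$, we have $\sum_{y\in E}\sigma_{xy}\lesssim|E|\sigma(j)+1+\beta_j$. Hence $\|p_E\|^2\lesssim\sigma(j)+(1+\beta_j)/|E|$.*

*Proof.* For any $p>0$, the sum over $C_j(x)\setminus\{x\}$ is at most $e^{2p}\sum_{s=j}^h|C_s(x)|\sigma(s)^p$. The sequence $k_s\sigma(s)^p$ is geometric with ratio $e^{2p-\lambda}$, so Lemma 2.1(a) gives Parts (i) and (ii). When $j\le h/2$ and $p\le2$, the decay absorbs the factor $t^5$ in the terms with $s>3h/4$. For Part (iii), split $E$ into its parts inside and outside $C_j(x)$. □

**Lemma 2.5.** *Suppose that estimates of $\tau_{xy}$ are accurate to $e^{-ct}$ for all but a fraction $t^{-25}$ of the pairs. Then $T$ can be recovered in polynomial time.*

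*Proof.* Choose $t^{10}$ random taxa as pivots. Build their single-linkage tree, in which the time of a pair is the maximum, over chains of pivots joining it, of the least estimate along the chain. With probability $1-o(1)$, all estimates between pivots are accurate. The single-linkage times are then equally accurate, because the operation fixes the true times and does not increase uniform errors. Place every other taxon $x$ at a pivot $\pi(x)$ that maximizes the estimated divergence time.

Let $s=\lceil(6/\lambda)\ln t\rceil+1$. There are $O(t^9)$ clades at time $s$, so the clade of a random $x$ contains a pivot with probability $1-O(1/t)$. With probability $1-o(1)$, all estimates from $x$ to the pivots are also accurate, and then $\tau_{x\pi(x)}>s-1$. By Lemma 2.1(a), a random pair has $\tau_{xy}<s-1$ with probability at least $1-1/t$. On these events $\tau_{\pi(x)\pi(y)}=\tau_{xy}$. Markov's inequality completes the proof. □

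For complete binary and Yule radiations, recovery also gives the correct topology of all but $o(n^4)$ quartets. Almost all quartets branch before the time $s$ in this proof, and their middle edges are much longer than $e^{-ct}$. In the Yule case this holds because, with probability $1-O(1/t)$, the first $O(t^9)$ speciations are at least $t^{-19}$ apart.

## 3. The RSD algorithm.

### 3.1. Probes.

Define
$$s_1=\frac{\lambda h-2t}{2\lambda-2},\qquad q=\lfloor\lambda\rfloor-2.$$
Then $L_1=2(t-s_1)$ and $ct\le s_1\le h/2-ct$. The integer $q$ satisfies
$$q+2\le\lambda<2q+1.\tag{3.1}$$
The algorithm will multiply $q$ noisy weights. The right inequality makes the product concentrate on a clade, and the left one keeps its noise small.

Through Lemma 3.5, assume $L_1\le L_2$. Then $\sigma(h)^2\le\sigma(s_1)$ and $4s_1\le2h\le t+s_1$, so $3s_1\le t$. By decreasing $\epsilon$ and discarding sites, we may assume that $\ell=e^{L_1+\epsilon t}\le e^{2t}$, up to rounding. Lemma 2.4(i) then gives $\|\Sigma\|_{\rm op}\lesssim\beta_0\le n/\ell$.

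For an integer $0\le j\le s_1$, put
$$W=k_j\rho(j),\qquad \Lambda=e^{2(s_1-j)},\qquad \delta=(\ell\sigma(j))^{-1/2}.$$
Direct substitution gives $W^2=e^{\lambda h}\Lambda^{\lambda-1}$. Together with (3.1), this yields
$$\delta^2=\Lambda e^{-\epsilon t},\qquad n\Lambda^{q+1}\le2W^2,\qquad W\rho(j)=\beta_j\ge1.\tag{3.2}$$

For the analysis, fix a typical taxon $z$ and write $C_s=C_s(z)$. Define
$$\varphi_s(x)=\min\{1,e^{-2(s-\tau_{xz})}\}.$$
The hidden sequence of the ancestor of $z$ at time $s$ represents $\varphi_s$ at cost $1/\rho(s)$.

Let $A_1=2^qe^\lambda A$. A vector $a\in\mathbb R^n$ is a *$j$-probe* for $z$ if $\|a\|^2\le r\sigma(j)$ and there is a probability vector $p$, supported on $C_j$ and with entries at most $A_1/k_j$, such that
$$|(\Sigma_0(a-p))_x|\le\tfrac18\sigma(j)\varphi_j(x)\quad\text{for every }x.\tag{3.3}$$
The entries of $a$ need not resemble those of $p$. By Lemma 2.4(i), the uniform probability vector on all taxa is a $0$-probe for every $z$.

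Let $p$ be any probability vector with entries at most $A_1/k_j$, and let $x,x'$ share a clade at time $j+d\le h/2$. Taxa outside that clade are equally close to $x$ and $x'$. Lemma 2.4(i) therefore gives
$$|(\Sigma_0p)_x-(\Sigma_0p)_{x'}|\le CA^2e^{-(\lambda-2)d}\sigma(j)\le\sigma(j)/100,\tag{3.4}$$
where we fix the integer *step length* $d=O(\log A)$ so that the last inequality holds.

**Lemma 3.1.** *Let $a$ be a $j$-probe and $f=\Sigma_0a/\sigma(j)$. Then $0\le f\le CA^2\varphi_j$. Moreover, $f\ge3/4$ on $C_j$, $f\le1/4$ outside $C_{j-1}$, and $f$ varies by at most a factor $2$ on $C_{j+d}$.*

*Proof.* The vector $\Sigma_0p/\sigma(j)$ equals $\varphi_j$ outside $C_j$. Inside $C_j$, it lies between $1-A_1/k_j$ and $CA^2$, by Lemma 2.4(i). Apply (3.3) and (3.4). □

To verify (3.3) for a new probe, we use the *test vectors*
$$\chi_x(y)=\frac{(\Sigma_0)_{xy}}{\sigma(j)\varphi_j(x)}.$$
The next lemma shows that, after weighting by $\varphi_j^q$, each is close to a vector represented at low cost. Put $\gamma=\frac12\min\{2q+1-\lambda,\ \lambda/2-2\}>0$.

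**Lemma 3.2.** *Let $d'=O(\log A)$ be a positive integer, and let $x$ be a taxon.*

*(i) $|\chi_x|^2\lesssim n$ and $\|\varphi_j^q\chi_x\|\le CAW$.*

*(ii) Some vector $\chi_x^\circ$, with entries in $[0,e^{4d'}]$, is represented at cost $e^{3d'}/\rho(j)$ and satisfies $\|b(\chi_x-\chi_x^\circ)\|\le CAe^{-\gamma d'}W$ for every $0\le b\le\varphi_j^q$.*

*(iii) $\|\varphi_j^q\|_{\Sigma'\circ\Sigma'}\le CA\beta_j$.*

*Proof.* We have
$$\varphi_j^q\le C\sum_{s=0}^je^{-2q(j-s)}\mathbf 1_{C_s},$$
and outside $C_{j-d'}$ only the terms with $s<j-d'$ are needed. For $s\le j$, Lemma 2.4(i) gives
$$\|\mathbf 1_{C_s}\|\le CAWe^{(\lambda-1)(j-s)},\qquad \|\mathbf 1_{C_s}\|_{\Sigma'\circ\Sigma'}\le CA\beta_je^{(\lambda-2)(j-s)}.$$
The diagonal terms are absorbed because $\beta_s\ge1$ and $\sigma(h)^2\le k_s\sigma(s)^2$. Summing with (3.1) proves Part (iii) and
$$\|\varphi_j^q\|\le CAW,\qquad \|\varphi_j^q(1-\mathbf 1_{C_{j-d'}})\|\le CAe^{-\gamma d'}W.\tag{3.5}$$

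Put $i=\min\{\tau_{xz},j\}$, so that $\chi_x(y)=\sigma_{xy}/\sigma(i)$ for $y\ne x$. Lemma 2.4(i) gives $|\chi_x|^2\lesssim n\sigma(0)^2/\sigma(i)^2\le n$. For an integer $u\ge\lfloor i\rfloor$, the vector
$$b_u=\sum_{s=u}^he^{2(s+1-i)}\mathbf 1_{C_s(x)}$$
dominates $\chi_x$ on $C_u(x)$. In this sum, $\|\mathbf 1_{C_s(x)}\|^2\le CA\beta_i|C_s(x)|$. By Lemma 2.1(a), the bounds on the terms decay at rate $\lambda/2-2$, and half of this rate absorbs the powers of $t$ when $s>3h/4$. Thus $\|b_u\|\le CAk_i\rho(i)e^{-\gamma(u-i)}$. Since $k_i\rho(i)=We^{(\lambda-1)(j-i)}$,
$$e^{-2q(j-i)}\|b_u\|\le CAWe^{-\gamma(j-i)}e^{-\gamma(u-i)}.\tag{3.6}$$

If $\tau_{xy}>i$, then $\varphi_j(y)=e^{-2(j-i)}$. Otherwise $\chi_x(y)\le1$. Hence
$$\varphi_j^q\chi_x\le\varphi_j^q+e^{-2q(j-i)}b_{\lfloor i\rfloor},$$
which proves Part (i).

For Part (ii), suppose first that $i\ge j-d'$. Take $\chi_x^\circ(y)=\min\{\sigma_{xy},\sigma(j+d')\}/\sigma(i)$. The ancestor of $x$ at time $j+d'$ represents it at cost $\rho(j+d')/\sigma(i)\le e^{3d'}/\rho(j)$. Its difference from $\chi_x$ is supported on $C_{j+d'}(x)$ and is bounded in absolute value by $b_{j+d'}$. Apply (3.6).

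If $i<j-d'$, take $\chi_x^\circ=\varphi_{j-d'}$, at cost $e^{d'}/\rho(j)$. Both $\chi_x$ and $\chi_x^\circ$ equal $1$ on $C_{j-d'}$. Their weighted difference is therefore bounded in absolute value by
$$\varphi_j^q(1-\mathbf 1_{C_{j-d'}})+e^{-2q(j-i)}b_{\lfloor i\rfloor}.$$
Apply (3.5) and (3.6). □

### 3.2. Updating a probe.

Let $a$ be a $j$-probe, let $f=\Sigma_0a/\sigma(j)$, and put $j'=j+d$. The next probe will imitate the probability vector
$$p'=\frac{f^q\psi}{Z},\qquad\text{where}\quad \psi=\frac{\varphi_{j'+1}-e^{-2}\varphi_{j'}}{1-e^{-2}},\qquad Z=\langle f^q,\psi\rangle.$$
The vector $\psi$ takes values in $[0,1]$, equals $1$ on $C_{j'+1}$, and vanishes outside $C_{j'}$. By Lemma 3.1 and the typicality of $z$, we have $Z\ge(3/4)^qk_{j'+1}/A$, and the entries of $p'$ are at most $2^q/|C_{j'+1}|\le A_1/k_{j'}$.

By these bounds and Lemmas 3.1 and 3.2, there is a number $B=A^{O(1)}\ge1$, independent of $j,a,z,d'$, such that $\psi/Z$ is represented at cost $B/W$ and
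$$\|f^q\chi_x\|\le BW,\qquad \|f^q(\chi_x-\chi_x^\circ)\|\le Be^{-\gamma d'}W,\qquad \|f^q\|_{\Sigma'\circ\Sigma'}\le B\beta_j.\tag{3.7}$$
Now fix integers $d'=O(\log A)$ and $K=A^{O(1)}$, in this order, so that
$$e^{-\gamma d'}\le\frac1{100B^2},\qquad \frac{e^{3d'}}{\sqrt K}\le\frac1{100B^2}.\tag{3.8}$$

The subroutine Descend$(a,j)$ uses $q+2$ fresh blocks $H_1,\dots,H_q,H',H''$. It computes the weight vector and the matrix
$$w=\prod_{i=1}^q\frac{(H_iH_i^{\mathsf T}-I)a}{\sigma(j)},\qquad M=H''^{\mathsf T}D_wH',$$
where $D_w$ is the diagonal matrix of $w$. Let $P$ be the orthogonal projection onto the span of the first $K$ right singular vectors of $M$. In that span, Descend takes a net of mesh $1/(100BW)$ in the ball of radius $B/W$. It returns $D_wH'u$ for every point $u$ of the net. The net has $\exp(A^{O(1)})$ points, and the subroutine does not use $z$.

**Lemma 3.3.** *W.o.p., the following hold.*

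*(i) $\max_x|w_x|\lesssim\Lambda^{q/2}$.*

*(ii) $\|w-f^q\|_{\Sigma'\circ\Sigma'}\lesssim e^{-\epsilon t/2}\beta_j$.*

*(iii) $\|(w-f^q)\chi\|\lesssim e^{-\epsilon t/2}W$ for every $x$ and each $\chi\in\{\chi_x,\chi_x^\circ\}$.*

*(iv) $\|M\|_{\rm op}\le3B\beta_j$ and $\|M(I-P)\|_{\rm op}\le3B\beta_j/\sqrt K$.*

*Proof.* The factors of $w$ are $f+g_i$, where the $g_i$ are independent. By Lemma 2.2(i), $\langle b,g_i\rangle$ has $L^r$ norm $\lesssim\delta\|b\|$. Expand the product and apply Lemma 2.3 to every term that contains some $g_i$. Since $f\lesssim\varphi_j$ and $\delta^2=\Lambda e^{-\epsilon t}$, w.o.p.
$$\|w-f^q\|_G^2\lesssim e^{-\epsilon t}\Big(\|\varphi_j^q\|_G^2+\Lambda^q\sum_{x,y}G_{xy}\sigma_{xy}^q\Big)\tag{3.9}$$
for any fixed positive semidefinite $G$ with nonnegative entries. Here we bounded the mixed terms by $X^pY^{q-p}\le X^q+Y^q$.

For Part (i), let $G$ have a single nonzero entry, equal to $1$, on the diagonal.

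For Part (ii), take $G=\Sigma'\circ\Sigma'$. The first term in parentheses is $\lesssim\beta_j^2$ by Lemma 3.2(iii). By Lemma 2.4(ii) and (3.2), the second is
$$\lesssim n\Lambda^q\sigma(h)^2\le n\Lambda^{q+1}\sigma(j)\le2\beta_j^2.$$

For Part (iii), take $G=D_\chi\Sigma D_\chi$. The first term is $\lesssim W^2$ by Lemma 3.2. Since $q+1>\lambda/2$, the matrix $(\sigma_{xy}^{q+1})$ has row sums $\lesssim1$. The second term is therefore $\lesssim\Lambda^q|\chi|^2\lesssim n\Lambda^q\lesssim W^2$.

For Part (iv), condition on $w$ and use Lemma 2.2(iv) to write
$$M=S''^{\mathsf T}D_wS'+S''^{\mathsf T}D_wN'+N''^{\mathsf T}D_wH'.$$
The last two terms have squared operator norm
$$\lesssim\Lambda^qn/\ell=e^{-\epsilon t}n\Lambda^{q+1}\sigma(j)\le2e^{-\epsilon t}\beta_j^2.$$
For the first term, apply the last claim of Lemma 2.2(i) column by column, first to $S''$ and then to $S'$. In the Frobenius norm this gives
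$$\|S''^{\mathsf T}D_wS'\|_{\rm F}^2\le2\|S'^{\mathsf T}D_w\Sigma'^{1/2}\|_{\rm F}^2\le4\|w\|_{\Sigma'\circ\Sigma'}^2\le5B^2\beta_j^2.$$
The $i$th singular value of this term is thus at most $\sqrt{5/i}\,B\beta_j$. Adding the other two terms proves Part (iv). □

**Lemma 3.4.** *If $a$ is a $j$-probe for $z$, then w.o.p. one of the vectors returned by* Descend$(a,j)$ *is a $(j+d)$-probe for $z$.*

*Proof.* Put $U_x=H'^{\mathsf T}(w\chi_x)$, so that $\langle\chi_x,D_wH'u\rangle=\langle U_x,u\rangle$ for every $u$. By (3.7) and Lemmas 3.3(iii) and 2.2(i), $|U_x|\le3BW$. We first show that every $U_x$ is close to the range of $P$.

Let $v_x$ represent $\chi_x^\circ$ on the block $H''$, and write $H''v_x=\chi_x^\circ+g$. Conditionally on $w$, Lemmas 2.2(ii) and 2.3 give
$$\|wg\|^2\lesssim\delta^2\|w\|_{\Sigma\circ\Sigma}^2\le\delta^2\big(\|w\|_{\Sigma'\circ\Sigma'}^2+|w|^2\big)\lesssim\delta^2(\beta_j^2+n\Lambda^q)\lesssim e^{-\epsilon t}W^2.$$
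Together with (3.7) and Lemma 3.3(iii), this shows that $b=w(\chi_x-H''v_x)$ has $\|b\|\le2Be^{-\gamma d'}W$. The vector $b$ is independent of $H'$, so $|H'^{\mathsf T}b|\le3Be^{-\gamma d'}W$. Since $U_x=M^{\mathsf T}v_x+H'^{\mathsf T}b$, Lemma 3.3(iv) and (3.8) give
$$|(I-P)U_x|\le\frac{3B\beta_j}{\sqrt K}\cdot\frac{e^{3d'}}{\rho(j)}+3Be^{-\gamma d'}W\le0.06\,\frac WB.$$

Let $u^*$ represent $\psi/Z$ on the block $H'$, so $|u^*|\le B/W$. Let $u$ be a net point nearest to $Pu^*$, and put $a'=D_wH'u$. Then
$$|\langle U_x,u-u^*\rangle|\le|U_x|\,|u-Pu^*|+|(I-P)U_x|\,|u^*|\le0.09.$$
By Lemmas 2.2(ii) and 3.3(iii),
$$\langle U_x,u^*\rangle=\langle w\chi_x,\psi/Z\rangle+o(1)=\langle f^q\chi_x,\psi/Z\rangle+o(1)=\langle\chi_x,p'\rangle+o(1).$$
Hence $|\langle\chi_x,a'-p'\rangle|\le1/8$ for every $x$. Since $\sigma(j)\varphi_j\le\sigma(j')\varphi_{j'}$, condition (3.3) holds at time $j'$.

To bound $\|a'\|$, introduce an independent block $H'''$ for the analysis only. The proof of Lemma 3.3(iv) applies also to $H'''^{\mathsf T}D_wH'$. Therefore, w.o.p.,
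$$\|a'\|\le2|H'''^{\mathsf T}a'|\le6B\beta_j|u|\le6B^2\rho(j).$$
Thus $\|a'\|^2\le r\sigma(j')$. □

The new probe satisfies the definition with the same constants as the old one. Errors therefore do not accumulate during the descent.

### 3.3. Building the tree.

Let $J=d\lfloor s_1/d\rfloor$. At this depth $\ell\sigma(J)$ is exponentially large, and individual taxa can be classified. The descent produces many vectors that are not probes. The next lemma shows that they need not be identified.

**Lemma 3.5.** *Suppose that a list of at most $\exp(t^{O(1)})$ vectors contains a $J$-probe for every typical taxon. Then $T$ can be recovered using three fresh blocks, in time polynomial in $n$ and the length of the list.*

*Proof.* With the first block, form for each listed $a$ the set
$$E_a=\{x:((HH^{\mathsf T}-I)a)_x\ge\sigma(J)/2\}.$$
Keep the sets of size at least $k_J/A$. If $a$ is a probe for a typical $z$, then Lemmas 2.2(i) and 3.1 give $C_J(z)\subseteq E_a\subseteq C_{J-1}(z)$, so $E_a$ is kept.

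By Lemma 2.4(iii), every kept set $E$ has $\|p_E\|^2\lesssim\sigma(J)$. With the second block, compute $F_E=(HH^{\mathsf T}-I)p_E/\sigma(J)$. W.o.p. it is entrywise within $o(1)$ of $\Sigma_0p_E/\sigma(J)$, for all kept $E$. For every taxon $z$, define
$$V(z)=\{x:|F_E(x)-F_E(z)|\le1/50\text{ for every kept }E\}.$$
Inequality (3.4) applies to every kept set, so $V(z)\supseteq C_{J+d}(z)$. If $z$ is typical, its own set $E$ has $F_E(z)\ge e^{-2}-o(1)$, while $F_E\le e^{-4}+o(1)$ outside $C_{J-2}(z)$. Thus $V(z)\subseteq C_{J-2}(z)$. Also $\|p_{V(z)}\|^2\lesssim\sigma(J)$.

With the third block, estimate the average closeness of $V(x)$ and $V(y)$ for all pairs. If $x,y$ are typical and $\tau_{xy}<J-2$, this average is $\sigma_{xy}$. Since $3s_1\le t$, the error is
$$\lesssim\sigma(J)/\sqrt\ell\le\sigma(0)e^{3s_1-t-\epsilon t/2}\le\sigma_{xy}e^{-\epsilon t/2}.$$
Taking logarithms gives $\tau_{xy}$ to within $e^{-ct}$. By Lemma 2.1, the excluded pairs form a fraction at most $t^{-25}$. Apply Lemma 2.5. □

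When $L_2<L_1$, it is cheaper to merge upward from the taxa. We state this step in a form that also serves §4.2.

**Lemma 3.6.** *Let $\kappa=e^{\epsilon't}$ for a constant $\epsilon'>0$, and let $ct\le j\le h$ be an integer. Suppose that we are given disjoint groups covering all but $e^{-ct}n$ taxa. Suppose that each group lies in a clade at time $j$ and has at least $k_j/\kappa$ members. If $\ell\ge\kappa^3\max\{1,\beta_j^{-2}\}$, then $T$ can be recovered in polynomial time using $j+1$ fresh blocks.*

*Proof.* Perform rounds $s=j,j-1,\dots,0$. At the start of round $s$, each group lies in a clade at time $s$ and has at least $k_s/\kappa$ members. Estimate the average closeness of every two groups with a fresh block. Since $\beta_s\ge\beta_j$, Lemmas 2.2(i) and 2.4(iii) show that the errors are $\lesssim\kappa^{-1/2}\sigma(s)$.

Link two groups if the estimate is at least $\sigma(s)/2$, and merge the connected components. Groups in the same clade at time $s$ are linked. Groups in different clades at time $s-1$ are not. If $s>0$, discard the components with fewer than $k_{s-1}/\kappa$ members. There are at most $t^3e^{\lambda s}$ components, so this loses $\lesssim n/\kappa$ taxa.

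Consider taxa $x,y$ that are covered and never discarded, with $\tau_{xy}<j-1$. Let $s$ be the last round after which they are still separate. Then $s-2\le\tau_{xy}<s$. The estimate for their groups in round $s$ is therefore $\sigma_{xy}$, with relative error $\lesssim\kappa^{-1/2}$. Apply Lemma 2.5. □

### 3.4. Outline of the algorithm.

Figure 3.1 assembles the steps.

> **Algorithm** Reweighted Spectral Descent
>
> **Input:** $n$ sequences of length $\ell$, and the parameters $\lambda,h,t,\epsilon,A$.
>
> **Output:** A tree on the taxa, with divergence times.
>
> 1. If $L_2<L_1$, merge the singleton groups as in Lemma 3.6, output the tree, and stop.
> 2. Let $\mathcal L$ consist of the uniform probability vector on the taxa.
> 3. For $j=0,d,\dots,J-d$, take $q+2$ fresh blocks and replace every $a\in\mathcal L$ by the vectors returned by Descend$(a,j)$.
> 4. Build and output a tree from $\mathcal L$ as in Lemma 3.5.

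Fig. 3.1. *The RSD algorithm. All calls to Descend in one round share the same blocks.*

### 3.5. Running time and sample size.

We count real arithmetic operations and treat a singular value decomposition as a polynomial-time step.

**Theorem 3.7.** *RSD runs in time $n^{O(1)}$ on uniformly balanced radiations and in time $\exp((\log n)^{O(1)})$ on balanced radiations. The exponents depend on the fixed parameters. If $L_2<L_1$, it runs in polynomial time in both cases.*

*Proof.* Only $e^{O(t)}=n^{O(1)}$ sites are used. There are at most $t$ rounds, and each multiplies the length of the list by $\exp(A^{O(1)})$. All other work is polynomial in $n$ and the length of the list. Finally, $t=O(\log n)$, and $A$ is either a constant or $t^{30}$. □

**Theorem 3.8.** *Assume the model of §2.1, with $\lambda>4$, $2/\lambda<\nu<1$, and $R$ balanced. If*
$$\ln\ell\ge\min\Big\{4(t-h),\ \frac{\lambda(2t-h)}{\lambda-1}\Big\}+\epsilon t,$$
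*then RSD recovers $T$, for every root sequence.*

*Proof.* Condition on the event of Lemma 2.1(ii). If $L_2<L_1$, apply Lemma 3.6 with $j=h$ and $\epsilon'=\epsilon/3$. Its hypotheses hold because $k_h=1$ and $\beta_h^{-2}=e^{L_2}$.

Otherwise, fix a typical taxon $z$. The initial vector is a $0$-probe for $z$. The probe chosen for $z$ in a round depends only on the sites used so far, so it is independent of later blocks. By Lemma 3.4 and induction, w.o.p. the final list contains a $J$-probe for $z$. Take a union bound over $z$ and apply Lemma 3.5. Only $O(t)$ of the $t^2$ blocks are needed. □

## 4. Limits of efficient recovery.

### 4.1. Low-degree polynomials.

In this subsection $R$ and the root sequence are fixed, and the species $u_1,\dots,u_n$ are random. A function of the data has *degree at most $D$* if it is a sum of terms, each depending on at most $D$ of the $n\ell$ letters. It may depend arbitrarily on $R$ and the root sequence.

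The joint cumulant of random variables $Y_1,\dots,Y_k$ is
$$\operatorname{cum}(Y_1,\dots,Y_k)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{b\in\pi}\mathbb E\prod_{i\in b}Y_i,\tag{4.1}$$
where $\pi$ ranges over the partitions of $\{1,\dots,k\}$. The absolute coefficients sum to at most $k^k$. A cumulant vanishes if its arguments split into two nonempty independent families. The law of total cumulance writes it as a sum, over partitions, of the joint cumulants of the conditional cumulants of the parts.

Identify the alphabet with $\mathbb Z_m$. A *character* is a map $X\mapsto e^{2\pi\mathrm i aX/m}$ with $a\ne0$ in $\mathbb Z_m$.

**Lemma 4.1.** *Fix $T$, a site, and the letters at a time $s\le h$. The joint cumulant of characters of the letters of $k\ge2$ distinct taxa has modulus at most*
$$k^k\sum_{\text{cyclic orders}}\ \prod_{xy\text{ consecutive}}\rho(\tau_{xy})\,\mathbf 1\{\tau_{xy}\ge s\}.$$
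*For $k=2$, the cycle has two parallel edges.*

*Proof.* By independence, the cumulant vanishes unless the taxa share a clade at time $s$. Suppose that they do. Along an edge $e$ below that time, the letter changes by an independent increment, each of whose characters has mean $\theta_e=\exp(-\mathrm{length}(e))$. Every moment in (4.1) is therefore a monomial in the $\theta_e$ with a coefficient of modulus one. The cumulant is a polynomial whose absolute coefficients sum to at most $k^k$.

Let $e$ belong to the smallest subtree connecting the taxa. Setting $\theta_e=0$ splits them into two independent families, so the polynomial vanishes. Every monomial that survives cancellation thus contains all such $\theta_e$. A tour around the subtree traverses each edge twice. For the cyclic order of that tour, the product of these $\theta_e$ equals $\prod\rho(\tau_{xy})$. □

**Theorem 4.2.** *Assume the model of §2.1, with $R$ balanced and $\ell\le e^{L-\epsilon t}$. There is a constant $c>0$ such that the following holds for large $t$. If $y$ is a function of $u_1,\dots,u_4$ with $|y|\le1$ and $\mathbb Ey=0$, and $F$ is a real function of the data of degree at most $e^{ct}$, then*
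$$|\mathbb E[yF]|\le e^{-ct}(\mathbb EF^2)^{1/2}.$$
*Consequently $\mathbb E(F-y)^2\ge\mathbb Ey^2-e^{-2ct}$.*

For example, $y$ may be the centered indicator that taxa $1,2,3,4$ have topology $12|34$. For a binary radiation, $\mathbb Ey^2=2/9-o(1)$, and low-degree estimation is asymptotically no better than ignoring the data.

*Proof.* We may assume that $\epsilon$ is small. Put $s=\lceil s_1+\epsilon t/4\rceil\le h$ and $\eta=\rho(h)$. Condition on the sequences of all lineages of $R$ at time $s$. They are independent of the $u_x$, so it suffices to prove the bound uniformly under this conditioning.

Fix the species of one taxon and average over that of another. By balance, their divergence time $\tau$ satisfies
$$\mathbb E[\rho(\tau)\mathbf 1\{\tau\ge s\}]\le\omega,\qquad \mathbb E[\rho(\tau)^2\mathbf 1\{\tau\ge s\}]\le\omega\rho(s),\tag{4.2}$$
where $\omega=Ct^3e^{-\lambda s}\rho(s)$. We have $n\omega^2\lesssim e^{-(2\lambda-2)(s-s_1)}$, $\ell\rho(s)^2\le e^{2-\epsilon t/2}$, and $\ell\eta^4\le e^{-\epsilon t}$. Thus there is a $\zeta=e^{-c't}$, with $c'>0$ constant, such that
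$$\max\{\sqrt n\,\omega,\ \sqrt\ell\,\rho(s),\ \sqrt\ell\,\eta^2,\ \eta\}\le\zeta.\tag{4.3}$$

*Reduction to cumulants.* This step adapts [17]. An *index* $\alpha$ is a set of taxon-site pairs, with a character chosen for each. Let $Y_e$, for $e\in\alpha$, be these characters evaluated on the data, and let $Y^\alpha$ be their product. The products with $|\alpha|\le D$ span the functions of degree at most $D$. Put $\kappa_\alpha=\operatorname{cum}(y,(Y_e)_{e\in\alpha})$.

Each observed letter copies its species with probability $\eta$. Otherwise it is the corresponding entry of an independent uniform array $\Omega$. Let $\Omega^\alpha$ be the product of the characters of $\alpha$ evaluated on $\Omega$. These products are orthonormal, and
$$\mathbb E[Y^\alpha\mid\Omega]=\sum_{\alpha'\subseteq\alpha}(1-\eta)^{|\alpha'|}\,\Omega^{\alpha'}\,\mathbb EY^{\alpha\setminus\alpha'}.$$
Set $U=\sum_{|\alpha|\le D}\kappa_\alpha(1-\eta)^{-|\alpha|}\overline{\Omega^\alpha}$. For $|\alpha|\le D$, the moment-cumulant recursion gives
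$$\mathbb E[UY^\alpha]=\sum_{\alpha'\subseteq\alpha}\kappa_{\alpha'}\mathbb EY^{\alpha\setminus\alpha'}=\mathbb E[yY^\alpha].$$
Since $\kappa_\emptyset=0$ and $\eta\le1/2$, Cauchy-Schwarz yields
$$|\mathbb E[yF]|^2\le\mathbb EF^2\sum_{1\le|\alpha|\le D}4^{|\alpha|}|\kappa_\alpha|^2.\tag{4.4}$$

*Bounding one cumulant.* Suppose that $\alpha$ has $k$ elements and involves $v$ taxa other than $1,\dots,4$ and $v'$ sites. We claim that
$$|\kappa_\alpha|\le(8k^4)^k\,\zeta^{k/2}\,n^{-v/2}\,\ell^{-v'/2}.\tag{4.5}$$
Conditioning on the species gives
$$\kappa_\alpha=\sum_\pi\operatorname{cum}\big(y,(K_b)_{b\in\pi}\big),\qquad K_b=\operatorname{cum}\big((Y_e)_{e\in b}\mid u_1,\dots,u_n\big).$$
Only partitions of $\alpha$ whose parts each lie in one site contribute, so $|\pi|\ge v'$. A singleton part has $|K_b|=\rho(s)$. Lemma 4.1 bounds every larger part.

Choose a cyclic order for each larger part. The cycles form a multigraph on the taxa involved. Identify taxa $1,\dots,4$ to a single vertex. If the resulting multigraph is disconnected, the outer cumulant vanishes by independence of the $u_x$. We may therefore assume that it is connected, with $v+1$ vertices.

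Expand the outer cumulant by (4.1), take absolute values, and use $|y|\le1$. Write each product of expectations as one expectation, using a separate copy of $(u_1,\dots,u_n)$ for each factor. Every edge $e$ of the multigraph then has a random time $\tau_e$ and the weight $\rho(\tau_e)\mathbf 1\{\tau_e\ge s\}\le\eta$.

Choose a spanning tree $\mathcal F$ that maximizes the sum of the $\tau_e$. Every cycle has an edge outside $\mathcal F$, and there are two cases.

- If the cycle has $p\ge2$ such edges, bound their weights by $\eta$. By (4.3), $\sqrt\ell\,\eta^p\le\zeta^{p/2}$.
- If it has exactly one, its other edges form the path in $\mathcal F$ between the ends of that edge. By maximality, the outside edge has the least time on the cycle. Replace its weight by a second copy of the weight of the first edge of the path.

Now sum over the at most $2^k$ possibilities for $\mathcal F$, dropping the requirement of maximality. The edges of $\mathcal F$ still form a forest when the copies of the taxa are distinguished. We can therefore integrate one leaf at a time using (4.2). Each of the $v$ edges contributes $\omega$, and each squared edge contributes a further $\rho(s)$.

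Multiply by $n^{v/2}\ell^{|\pi|/2}$, assigning $\sqrt n$ to each edge of $\mathcal F$ and $\sqrt\ell$ to each part. By (4.3), each edge of the multigraph and each singleton part then accounts for a factor at most $\zeta^{1/2}$. There are $k$ of these in all.

The choices of $\pi$, the constants of Lemma 4.1, and the cyclic orders each contribute at most $k^k$. The outer expansion contributes at most $(k+1)^{k+1}\le(4k)^k$, and the choice of $\mathcal F$ at most $2^k$. This proves (4.5).

*Summation.* There are at most $n^v\ell^{v'}(mk(k+4))^k$ indices with given $k,v,v'$, and $v,v'\le k$. The sum in (4.4) is thus at most $\sum_{k=1}^D(Ck^{10}\zeta)^k$. For $D\le\zeta^{-1/20}$, this is $O(\zeta^{1/2})$. □

### 4.2. Exhaustive search.

The obstacle in Theorem 4.2 is not a lack of information. Let $s_0=(\lambda h-2t)/(\lambda-2)$, the time at which $\beta_s=1$. Then $L_0=2(t-s_0)$. Since $s_0>s_1$ and $\lambda>4$, the difference $L-L_0$ is positive and linear in $t$.

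**Theorem 4.3.** *Assume the model of §2.1, with $R$ balanced. If $\ell\ge e^{L_0+\epsilon t}$, then an algorithm with unrestricted running time recovers $T$.*

*Proof.* Let $\theta=e^{\epsilon't}$ for a sufficiently small constant $\epsilon'>0$. Put
$$k^*=e^{L_0}=k_{s_0}=1/\sigma(s_0),\qquad s=\lfloor s_0-\epsilon't\rfloor,\qquad k=\lceil\theta^3k^*\rceil.$$
Then $\ell\ge\theta^8k^*$. Up to constant factors, $\sigma(s)=\theta^{-2}/k^*$ and $k_s=\theta^\lambda k^*$.

By Lemma 2.4(iii) with $j=\lfloor s_0\rfloor$, every set $E$ of at least $k^*$ taxa has $\|p_E\|^2\lesssim1/k^*$. Apply Lemma 2.2(i) with $u=3k\ln n$. With probability $1-o(1)$, one block estimates the average closeness of all pairs of sets with sizes in $[k^*,k]$, with error
$$\lesssim\sqrt{k/\ell}\,/k^*\lesssim\theta^{-1/2}\sigma(s).$$

Call a set of $k$ taxa *cohesive* if every division into two parts, each of size at least $k^*$, has estimated average closeness at least $\sigma(s)/2$. Every $k$-subset of a clade at time $s$ is cohesive. Conversely, a cohesive set has fewer than $k^*$ members outside some clade at time $s-1$. Otherwise, since $k\ge3k^*$, its intersections with those clades could be divided into two unions of size at least $k^*$. Their average closeness would be at most $e^{-2}\sigma(s)$.

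Find a maximal family of disjoint cohesive sets by exhaustive search. It leaves fewer than $k$ taxa in each clade at time $s$, and hence $\lesssim\theta^{3-\lambda}n$ taxa in all.

With a fresh block, estimate the average closeness of each taxon to its own set. The error is $\lesssim(k^*\ell)^{-1/2}\lesssim\theta^{-2}\sigma(s)$. A member of the majority clade has average closeness at least $(1-o(1))\sigma(s-1)$. Now consider a member outside the enclosing clade at time $s-2$. The majority contributes at most $\sigma(s-2)$ to its average. By Lemma 2.4(iii), the minority contributes $\lesssim1/k\lesssim\theta^{-1}\sigma(s)$.

Keep the members whose estimate is at least $\sigma(s-1)/2$. Each set retains its majority and now lies in one clade at time $s-2$. Apply Lemma 3.6 with $j=s-2$ and $\kappa=\theta^\lambda$. Its condition on $\ell$ holds for small $\epsilon'$, because $\beta_{s-2}\ge1$. □

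## 5. Discussion and future research.

In a rapid radiation with many taxa, the deep branches can be recovered from sequences too short to reveal the relationship of any given pair. RSD does this by estimating ancestors before it knows which taxa descend from them. Its exponent agrees with the low-degree lower bound for every $\lambda>4$ and $\nu\in(2/\lambda,1)$. Throughout this range, exhaustive search needs fewer sites by a power of $n$.

Several questions remain. The search in Descend makes the polynomial running time large, and it gives only quasi-polynomial time for Yule trees. A direct way to select the next probe would address both problems. A reduction from a standard average-case problem would strengthen the evidence of Theorem 4.2, and we have not shown that $L_0$ is the statistical optimum. Finally, the proofs use the molecular clock and the absence of branching after time $h$. It would be valuable to find the corresponding exponents when rates vary among lineages and speciation continues to the present.
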